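# Attainable Second-Order Risks for Online Quantile Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy (LDP), a quantile can be estimated online from randomized yes/no answers, with an explicit asymptotic variance (Liu et al., 2023). We study the deficiency, which is the excess of the worst-case mean squared error over this benchmark, expressed as a number of users. Up to a constant factor, we characterize all sequences $d_n\ge1$ for which one protocol can keep its deficiency below $d_n$ at every sample size $n$. The privacy and quantile levels are fixed. The density is bounded below on a known interval and lies in a sufficiently large Hölder class of order $\beta\ge2$. The criterion is a single series inequality. It is necessary for all sequentially interactive $\epsilon$-LDP protocols, and one-bit comparisons suffice whenever it holds. It shows that accuracy at one sample size is paid for at others. For example, if $\beta=2$ and $0<\alpha'\le\alpha\le1$, then deficiency $O(n^\alpha)$ at all $n$ is compatible with $O(n^{\alpha'})$ at powers of two exactly when $3\alpha+4\alpha'\ge3$.

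## 1 Introduction

A curator who stores raw data need not decide in advance when results will be published, because the best estimate can be computed at any sample size. Local privacy changes this. When each user answers once, the questions determine what can be learned, and questions chosen for a final report may serve an interim report poorly. This paper determines the extent of that conflict for quantiles.

Liu et al. (2023) combined randomized response (Warner, 1965) with averaged stochastic gradient descent. With truthful response rate $r$, their estimator of the $\tau$-quantile $Q$ of a density $f$ has asymptotic variance $\sigma^2/(nf(Q)^2)$, where
$$\sigma^2=\frac{1-r^2(1-2\tau)^2}{4r^2}.$$
Their algorithm runs indefinitely and obtains confidence intervals by self-normalization. They argued that the variance is optimal for the median among binary randomized-response protocols, and left other quantiles open.

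Later work has mainly addressed other questions. Aamand et al. (2025) found the order of the sample complexity on finite domains. Cai et al. (2026) gave strong Gaussian approximations and asymptotic confidence sequences. Liu and Hu (2026) treated many quantiles at a horizon fixed in advance. First-order efficiency under LDP is developed by Steinberger (2024), and the extremal role of randomized response by Kairouz et al. (2016).

Second-order upper bounds are available in stochastic approximation. Gadat and Panloup (2017) bound the second-order term in the mean squared error of averaged stochastic gradient descent by $O(n^{-5/4})$. This corresponds to a deficiency, in the sense of Hodges and Lehmann (1970), of $O(n^{3/4})$. Li et al. (2022) reach $O(n^{-3/2})$ for smooth losses, but evaluate each sample gradient at two points. We know of no published result describing which second-order risks can be attained at several sample sizes at once.

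For densities of smoothness $\beta\ge2$ (Definition 2.2), we prove the following.

- We give a series condition on a target sequence $(d_n)$, and a protocol based on binary comparisons whose deficiency is $O(d_n)$ whenever the condition holds.
- For sufficiently large density classes, the condition is necessary for every sequentially interactive $\epsilon$-LDP protocol, whatever its messages and whatever the quantile level. In the minimax sense, no such protocol improves on the variance above by more than a bounded number of users.
- For the same classes, we derive the exact tradeoff between planned and unplanned reports, and the order of the cost of any number of equally spaced reports.

Several ingredients are classical. Our risk identity is the van Trees inequality (Gill and Levit, 1995) with its remainder retained. The slope correction of an average design point, and the design cost $\sum_i(q_i-Q)^2$, come from Lai and Robbins (1979). Liu and Hu (2026) use a separate group of users for the density. The fact that near-optimal queries reveal little about a slope also drives the pricing lower bound of Broder and Rusmevichientong (2012).

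Section 2 sets up the problem, Section 3 presents the protocol and the theorems, and Section 4 works out examples. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Local Differential Privacy

Fix $\tau,r\in(0,1)$ and let $\epsilon=\log\frac{1+r}{1-r}$. Users hold i.i.d. values $x_1,x_2,\dots$ with distribution function $F$.

**Definition 2.1.** An *$\epsilon$-randomizer* is a Markov kernel $R$ into a standard Borel space with $R(E\mid x)\le e^\epsilon R(E\mid x')$ for all $x,x',E$. In a sequentially interactive *protocol*, the curator draws a seed $U$ independent of the data. User $i$ sends $Z_i\sim R_i(\cdot\mid x_i)$, where the $\epsilon$-randomizer $R_i$ depends measurably on $(U,Z_1,\dots,Z_{i-1})$. The estimate $\hat Q_n$ is a function of $(U,Z_1,\dots,Z_n)$.

### 2.2 Deficiency

Fix $\beta\ge2$ and $L\ge1$.

**Definition 2.2.** The class $\mathcal F$ consists of the continuous distribution functions $F$ such that $F(Q)=\tau$ for some $|Q|\le1/4$, and $F$ has a density $f$ on $[-1,1]$ with $f\ge1/L$ and $\|f\|_{C^\beta[-1,1]}\le L$. The *deficiency* of a protocol at time $n$ is
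$$\mathcal D_n=\sup_{F\in\mathcal F}\Big\{\frac{n^2f(Q)^2}{\sigma^2}\,\mathbb E_F(\hat Q_n-Q)^2-n\Big\}.$$

When $\mathcal D_n=o(n)$, the worst-case risk is roughly the benchmark risk with $n-\mathcal D_n$ users. A *profile* is a sequence $d=(d_n)_{n\ge1}$ in $[1,\infty]$ with at least one finite term. The value $d_n=\infty$ means that nothing is required at time $n$.

### 2.3 Notations

Put $\gamma=\beta/(\beta+1)$. The norm $\|f\|_{C^\beta}$ is the maximum of the sup norms of $f,\dots,f^{(\lceil\beta\rceil-1)}$ and the Hölder constant of order $\beta+1-\lceil\beta\rceil$ of the last derivative. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $P\phi=\int\phi\,dP$, and $[x]_a$ for the projection of $x$ onto $[-a,a]$. Positive constants $c,C$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on $\tau,r,\beta,L$ unless stated otherwise.

## 3 Algorithm and Main Results

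For a profile $d$, define
$$m_n=\inf_{t\ge n}d_t,\qquad k_i=\inf_{t\ge1}\big\{|t-i|+d_tm_t^\gamma\big\},\qquad \Gamma(d)=\sup_{n:\,d_n<\infty}\ d_n^{-\gamma}\sum_{i=1}^n\frac1{k_i}.\tag{1}$$

These quantities have an informal reading. By time $t$, about $m_t$ users can be spared for estimating $f(Q)$, which gives squared error $m_t^{-\gamma}$. At this accuracy, the centered sum of the other answers can be corrected for only if its square is at most $d_tm_t^\gamma$. Keeping the sum this small requires thresholds at distance about $k_i^{-1/2}$ from $Q$. The index $\Gamma(d)$ compares the total squared distance with what the unknown curvature of $F$ allows.

### 3.1 Algorithm

The protocol is tuned by $\beta$, $L$ and two deterministic sequences:
$$g_i=\min(2i,k_{2i}),\qquad \ell_0=0,\quad \ell_n=\min(\ell_{n-1}+1,m_n).$$
User $n$ is a *pilot user* if $\lfloor\ell_n/2\rfloor>\lfloor\ell_{n-1}/2\rfloor$. The other users are paired in order of arrival. The seed $U$ has density $4\cos^2(2\pi u)$ on $[-1/4,1/4]$. Every question uses the randomizer of Liu et al. (2023).

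**Algorithm 1: Ask$(q)$.**

1. With probability $r$, the user sends $Z=\mathbf 1\{x>q-U\}$. Otherwise $Z$ is a fair bit.
2. Return $Y=(1-2Z)/(2r)+1/2-\tau$.

**Algorithm 2: Paired users.** Start from $a_1=W_1=0$. For pair $i=1,2,\dots$:

1. Set $q_i=a_i-3LW_i/g_i$.
2. Obtain $Y_i=\mathrm{Ask}(a_i)$ from the first user and $Y_i'=\mathrm{Ask}(q_i)$ from the second.
3. Set $a_{i+1}=\big[a_i-4LY_i/(i+1)\big]_{1/2}$.
4. Set $W_{i+1}=[W_i+Y_i+Y_i']_{g_{i+1}/(12L)}$.

The sequence $a_i$ is a Robbins–Monro recursion that tracks the quantile. The second threshold pulls the sum of all paired answers toward zero, like the drift of a Brownian bridge.

**Algorithm 3: Pilot users.** Start from $(\hat f,\hat f')=(1,0)$. In stage $j=0,1,\dots$:

1. Run a fresh copy of the recursion for $a_i$ on $2^j$ users, and call its output $a$.
2. Let $h=2^{-j/(2\beta+2)}/(4\lceil\beta\rceil)$. Average $2^j$ answers at each of $a,a+h,\dots,a+\lceil\beta\rceil h$.
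3. Interpolate the averages by a polynomial of degree at most $\lceil\beta\rceil$. Replace $\hat f,\hat f'$ by its first and second derivatives at $a$, projected onto $[1/L,L]$ and $[-L,L]$.

Suppose that $N$ pairs are complete at time $n$. Let $\bar q$ be the mean of their $2N$ thresholds $a_i,q_i$, let $V$ be the sum of squared deviations of these thresholds from $\bar q$, and let $\Sigma$ be the sum of their answers. For $n\ge4$, report
$$\hat Q_n=\bar q-\frac{\Sigma-\hat f'V/2}{2N\hat f}-U,\tag{2}$$
and report $0$ for $n<4$.

Each bit has conditional probability $(1\pm r)/2$, so this is an $\epsilon$-LDP protocol. Apart from the tuning sequences, it stores $O(1)$ numbers.

### 3.2 Attainability

**Theorem 3.1.** *Let $\beta\ge2$ and $\Gamma(d)\le A$. Then the protocol above satisfies $\mathcal D_n\le C_Ad_n$ for all $n$, where $C_A$ depends only on $A,\tau,r,\beta,L$.*

*Proof.* See Appendix A.2.

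### 3.3 Discussion of Optimality

**Theorem 3.2.** *Let $\beta\ge2$. There is $L_0=L_0(\tau,r,\beta)$ such that, for $L\ge L_0$, every sequentially interactive $\epsilon$-LDP protocol has the following properties.*

1. *$\mathcal D_n\ge-C$ for all $n$.*
2. *If $d$ is a profile with $\mathcal D_n\le d_n$ for all $n$, then $\Gamma(d)\le C$.*

*Proof.* See Appendices A.3 and A.4.

Part 1 shows that the variance of Liu et al. (2023) is optimal at every quantile level. To first order this is expected from the efficiency theory cited above. Part 2 is the main lower bound. Multiplying $d$ by a constant changes $\Gamma(d)$ by at most a constant factor, so the two theorems give a characterization.

**Corollary 3.3.** *Let $\beta\ge2$ and $L\ge L_0$. A protocol with $\sup_{n:\,d_n<\infty}\mathcal D_n/d_n<\infty$ exists if and only if $\Gamma(d)<\infty$.*

For any protocol we may take $d_t=\max(1,\mathcal D_t)$. Since $k_t\le d_td_n^\gamma$ for $t\le n$, Theorem 3.2 implies
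$$\sum_{t\le n}\frac1{\max(1,\mathcal D_t)}\le C\max(1,\mathcal D_n)^{2\gamma}.\tag{3}$$

Self-normalization suggests why (3) holds, although this heuristic is not used in the proof. Suppose the deficiency stays below $d$ up to time $n$. Then $t(\hat Q_t-Q)$ is within about $\sqrt d$ of a random walk with step variance $\sigma^2/f(Q)^2$. Its squared increments over suitable blocks reveal $f(Q)$ to accuracy $(d/n)^{1/4}$. But a protocol with $\mathcal D_n\le D$ must question users so close to $Q$ that it cannot determine $f(Q)$ more accurately than $D^{-\gamma/2}$. Hence $n/d\lesssim D^{2\gamma}$.

## 4 Examples

Throughout this section, $\beta\ge2$, $L\ge L_0$, and protocols are as in Definition 2.1. The proofs are in Appendix A.5.

**Corollary 4.1 (planned and unplanned reports).**

1. *Let $0<\alpha'\le\alpha\le1$. Some protocol has $\mathcal D_n=O(n^\alpha)$ for all $n$ and $\mathcal D_n=O(n^{\alpha'})$ along powers of two if and only if $\alpha+2\gamma\alpha'\ge1$.*
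2. *Let $\alpha>0$. Some protocol has $\mathcal D_{2^j}=O(j^\alpha)$ if and only if $\alpha\ge2/\gamma$.*

*Here the implied constants may depend on the protocol.*

Taking $\alpha=\alpha'$ shows that the best exponent valid at all times is $(\beta+1)/(3\beta+1)$. It equals $3/7$ for $\beta=2$ and exceeds $1/3$ for every $\beta$.

**Corollary 4.2 (equally spaced reports).** *Uniformly over $n$ and divisors $J$ of $n$,*
$$\inf_{\text{protocols}}\max\{1,\mathcal D_{n/J},\mathcal D_{2n/J},\dots,\mathcal D_n\}\asymp\Big[J\log\Big(1+\frac{n^{\beta/(3\beta+1)}}J\Big)\Big]^{1/\gamma}.$$

The cost is superlinear in $J$ at first. It reaches the order of continuous reporting at about $n^{\beta/(3\beta+1)}$ reports, which is fewer than $n^{1/3}$.

**Corollary 4.3 (the price of an optimal final report).** *Fix $A\ge1$ and let $n$ be large. If $\mathcal D_n\le A(\log n)^{1/\gamma}$, then $\mathcal D_t\ge c_An/\log^2n$ for at least half of the times $t\le n$. Some protocol has both $\mathcal D_n\le C(\log n)^{1/\gamma}$ and $\max_{t\le n}\mathcal D_t\le Cn/\log^2n$.*

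## 5 Conclusion and Future Works

For the smooth classes considered here, the index (1) decides which second-order risk profiles are attainable under sequential LDP. Randomized comparisons attain all of them up to constants, so richer messages cannot improve their order.

The constants have not been optimized, and we make no numerical claim about moderate samples. The protocol requires $\beta$ and $L$. We have not treated smoothness below two, data-dependent reporting times, or fully interactive protocols. The last case is of particular interest, since revisiting users might weaken the conflict between reporting times.

## Appendix A: Proof

### A.1 A risk identity

Let $(P_\theta)_{|\theta|\le w}$ have quantile $Q_0+\theta$ and density $b=b(\theta)\asymp1$ at the quantile. For fixed $n$, suppose that the transcript likelihood $\mathcal L_n(\theta)$ is bounded above and away from zero and has a bounded continuous derivative. This holds in both applications below.

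Draw $\theta$ from $\varpi(\theta)=w^{-1}\cos^2(\pi\theta/2w)$, and put
$$T_n=\frac{nb}\sigma(\hat Q_n-Q_0-\theta),\qquad S_n=\frac\sigma b\,\partial_\theta\log\mathcal L_n,\qquad B=\frac\sigma b\frac{\varpi'}\varpi.$$
Then $\mathbb EB^2\le Cw^{-2}$ and $\mathbb E[S_nB]=0$. If $\mathbb ET_n^2<\infty$, integration by parts in $\theta$ gives $\mathbb E[T_n(S_n+B)]=n$. Expanding the square,
$$\mathbb ET_n^2-n=\mathbb E(T_n-S_n-B)^2+(n-\mathbb ES_n^2)-\mathbb EB^2.\tag{4}$$

### A.2 Proof of Theorem 3.1

In this subsection constants may also depend on $A$ and on the moment order $p$. The cases $n<4$ and $d_n=\infty$ are trivial, so fix $n\ge4$ with $d_n<\infty$. By construction,
$$1\le\ell_n\le\min(n,d_n),\qquad 0\le n-2N\le2\ell_n,\qquad N\ge n/8.$$
The sequence $\bar k_i=\min(i,k_i)$ is 1-Lipschitz, and $g_i=\bar k_{2i}$.

**Lemma A.1.** *We have*
$$g_N\le Cd_n\ell_n^\gamma,\qquad\sum_{i\le N}g_i^{-1}\le C\ell_n^\gamma,\qquad\sum_{i\le N}g_i^{-3/2}\le C\log(2d_n).$$

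*Proof.* If $d_t<\infty$, then $\log(1+t/d_t^2)\le\sum_{i\le t}1/k_i\le Ad_t^\gamma$, so $\log t\le Cd_t^\gamma$. Taking the infimum over $t\ge s$ gives
$$\sum_{i\le s}1/\bar k_i\le Cm_s^\gamma.\tag{5}$$

Set $m_0=0$, and let $s\in[0,n]$ be the last time with $\ell_s=m_s$. Then $\ell_t=m_s+t-s\le m_t$ for $s\le t\le n$. There are three cases.

- If $s=0$, then $\bar k_n\le n=\ell_n$.
- If $s=n$, then $k_n\le d_n\ell_n^\gamma$.
- Otherwise $m_{s+1}>m_s$, so $d_s=m_s$ and $k_n\le n-s+m_s^{1+\gamma}\le2\ell_n^{1+\gamma}$.

Since $g_N\le\bar k_n+2\ell_n$, the first bound follows.

For $s<i\le n$ we have $|t-i|+d_t\ge i-s$ for every $t$. Indeed, this is clear for $t\le s$, while for $t>s$ we have $d_t\ge m_{\min(t,i)}\ge\min(t,i)-s$. Hence $\bar k_i\ge i-s$. With (5), we get $\sum_{i\le n}1/\bar k_i\le Cm_s^\gamma+1+\log\ell_n$, which gives the second bound.

Finally, consider the integer intervals
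$$I_j=\{i\ge1:2^j\le m_i<2^{j+1}\},\qquad j\ge0.\tag{6}$$
If $I_j$ starts at $s_j$, then $k_i\ge\min(i-s_j+1,2^{j(1+\gamma)})$ on $I_j$. By (5),
$$\sum_{i\in I_j}k_i^{-3/2}\le C+C2^{-j(1+\gamma)/2}2^{j\gamma}\le C.$$
At most $1+\log_2d_n$ of these intervals meet $[1,n]$, and $\bar k_i^{-3/2}\le i^{-3/2}+k_i^{-3/2}$. ∎

**Lemma A.2.** *Let $G_i\ge1$ be deterministic, with $G_1\le2$ and $G_{i+1}\ge G_i-2$. Suppose an adapted sequence satisfies $|y_i|\le CG_i$ and $|y_{i+1}|\le|y_i+\eta_i|$, where $|\eta_i|\le C$ and*
$$y_i\,\mathbb E[\eta_i\mid\text{past}]\le-3y_i^2/G_i+|y_i|\rho_i,\qquad\|\rho_i\|_p\le CG_i^{-1/2}\ \text{ for every }p.$$
*Then $\|y_i\|_p\le CG_i^{1/2}$ for every $p$.*

*Proof.* For even $p$, we have $(y+\eta)^p\le y^p+py^{p-1}\eta+C(y^{p-2}+1)$. Young's inequality gives
$$\mathbb Ey_{i+1}^p\le(1-2p/G_i)\,\mathbb Ey_i^p+C'G_i^{p/2-1}.$$
We show $\mathbb Ey_i^p\le C''G_i^{p/2}$ by induction, for large $C''\ge C'$. If $G_i\ge2p$, the right side above is at most
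$$C''G_i^{p/2}(1-p/G_i)\le C''(G_i-2)^{p/2}\le C''G_{i+1}^{p/2}.$$
If $G_i<2p$, then $|y_{i+1}|$ is bounded by a constant, as is $|y_1|$. ∎

**Step 1: the thresholds.** Condition on $U$. In Steps 1–3, let $F,f,Q$ refer to the shifted data $x_i+U$, and let $\tilde Q_n=\hat Q_n+U$. Then $|Q|\le1/2$. All thresholds lie in $[-3/4,3/4]$, where the density conditions hold. The answer $\mathrm{Ask}(q)$ is bounded, with mean $F(q)-\tau$ and variance
$$\sigma^2(q)=\frac{1-r^2(1-2F(q))^2}{4r^2}.$$

Apply Lemma A.2 with $y_i=i(a_i-Q)$, $G_i=i$, $\eta_i=a_i-Q-4LY_i$ and $\rho_i=0$. This gives $\|a_i-Q\|_p\le Ci^{-1/2}$.

The conditional mean of $Y_i+Y_i'$ is $2(F(a_i)-\tau)+F(q_i)-F(a_i)$. So the lemma also applies with $y_i=W_i$, $G_i=g_i$ and $\rho_i=2L|a_i-Q|$. Thus $\|W_i\|_p\le Cg_i^{1/2}$ and $\|q_i-Q\|_p\le Cg_i^{-1/2}$.

The projection defining $W_{i+1}$ removes at most $|W_i+Y_i+Y_i'|^5(12L/g_{i+1})^4$. Since $g_{i+1}\ge g_i/3$, this has $L^p$ norm at most $Cg_i^{-3/2}$. Write $u_1,\dots,u_{2N}$ for the paired thresholds minus $Q$. Lemma A.1 yields
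$$\|\Sigma\|_p\le C\sqrt{g_N}+C\log(2d_n)\le C\sqrt{d_n\ell_n^\gamma},\tag{7}$$
$$\Big\|\sum u_l^2\Big\|_p\le C\ell_n^\gamma,\qquad\Big\|\sum|u_l|^3\Big\|_p\le C\log(2d_n).\tag{8}$$

**Step 2: the estimator.** Put $b=f(Q)$ and $b'=f'(Q)$. In pilot stage $j$, the function $F$ is within $Ch^{\beta+1}$ of its Taylor polynomial of degree $\lceil\beta\rceil$ about $a$ at all nodes. The errors of the averages, and $a-Q$, have $L^4$ norm at most $C2^{-j/2}\le Ch^{\beta+1}$. Interpolation therefore estimates $b$ and $b'$ with errors $Ch^\beta$ and $Ch^{\beta-1}$. The last completed stage has $2^j\asymp\ell_n$, and $\ell_n\le C$ if no stage is complete. Hence
$$\|\hat f-b\|_4\le C\ell_n^{-\gamma/2},\qquad\|\hat f'-b'\|_4\le C\ell_n^{1/2-\gamma}.\tag{9}$$

Let $M$ be the sum of the conditionally centered paired answers, so that $\|M\|_p\le C\sqrt n$. With $\bar u=\bar q-Q$, Taylor's formula gives
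$$\Sigma=M+2Nb\bar u+\tfrac12b'\sum u_l^2+O\Big(\sum|u_l|^3\Big).$$
Since $g_N\le n$ and $\sum u_l^2\le n^{1/3}(\sum|u_l|^3)^{2/3}$, this implies $\|N\bar u\|_4\le C\sqrt n\log(2d_n)$. Thus $\|N\bar u^2\|_2\le C\log^2(2d_n)$.

Substitute the expansion and $V=\sum u_l^2-2N\bar u^2$ into (2):
$$2Nb(\tilde Q_n-Q)+M=\Big(1-\frac b{\hat f}\Big)\Sigma+\frac12\Big(\frac{b\hat f'}{\hat f}-b'\Big)V+O\Big(N\bar u^2+\sum|u_l|^3\Big).$$
By (7)–(9), the right side has $L^2$ norm at most $C\sqrt{d_n}$. Also $(n/2N-1)\|M\|_2\le C\ell_n/\sqrt n\le C\sqrt{d_n}$. Therefore $T_n=nb(\tilde Q_n-Q)/\sigma$ satisfies
$$\|T_n+M/\sigma\|_2\le C\sqrt{d_n}.\tag{10}$$

**Step 3: the score.** Regard $\theta=U$ as a location parameter. The thresholds passed to Ask and the estimate $\tilde Q_n$ are functions of the bits alone. An answer at $q$ with centered value $\varepsilon$ has score $-f(q)\varepsilon/\sigma^2(q)$. It thus contributes $-\varepsilon(1+O(|q-Q|))/\sigma$ to $S_n$. Martingale increments are orthogonal, so
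$$\|S_n+M/\sigma\|_2^2\le C\,\mathbb E\sum u_l^2+C(n-2N)\le Cd_n.\tag{11}$$

The conditional variance of this contribution is $\psi(q)=\sigma^2f(q)^2/(b^2\sigma^2(q))$. We have $\psi(Q)=1$, and $\psi'$ is bounded and Lipschitz because $\beta\ge2$. Moreover $\mathbb E\Sigma=b\,\mathbb E\sum u_l+O(\mathbb E\sum u_l^2)$. By (7) and (8),
$$n-\mathbb ES_n^2\le n-2N+C|\mathbb E\Sigma|+C\,\mathbb E\sum u_l^2\le Cd_n.\tag{12}$$

**Step 4: averaging over the seed.** The bounds (10)–(12) are uniform in $U$ and $F$. The seed has density $\varpi$ with $w=1/4$, and $b$ does not depend on it. Identity (4), applied to $\tilde Q_n$, gives
$$\mathbb ET_n^2-n\le2\mathbb E(T_n-S_n)^2+\mathbb EB^2+n-\mathbb ES_n^2\le Cd_n.$$
The supremum of the left side over $\mathcal F$ is $\mathcal D_n$. ∎

### A.3 Two families with the same quantile

We construct two families that differ in the density at the quantile. In both, a message can distinguish the families only by giving up information about the quantile.

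Put $\mu=1-2\tau$, $v_\pm=(1\pm r^2\mu)/2$ and $\lambda=2/(1-r^2\mu^2)$. We choose a small $\kappa=\kappa(r,\tau)$, and then a small $h_0=h_0(r,\tau,\beta)$. Let $h\le h_0$, $w=h^{\beta+1}$, $|\theta|\le w$ and
$$\omega(u)=u+\frac{h^2u}{(h^2+u^2)^2},\qquad\text{so that}\quad\int_{-2}^2|\omega|\le5.$$

All densities below are supported on $[-2,2]$. We call $[-2,-1)$ and $(1,2]$ the outer intervals. Define $v_\theta(x)=\kappa\omega(x-\theta)$ on $[-1,1]$. Extend it by a constant on each outer interval so that
$$\int_\theta^2v_\theta=v_+,\qquad\int_{-2}^\theta v_\theta=-v_-.$$
These constants are $\pm v_\pm+O(\kappa)$. Thus $v_\theta$ has the sign of $x-\theta$, $\int|v_\theta|=1$ and $\int v_\theta=r^2\mu$.

Fix a smooth even $\chi$ supported in $[-1,1]$, with $\chi=1$ on $[-1/4,1/4]$ and $\int\chi=0$. For $j\in\{0,1\}$, let $f_0^j(x)=\kappa+j\kappa h^\beta\chi(x/h)$ on $[-1,1]$. Let it equal $\tau-\kappa$ on the left outer interval and $1-\tau-\kappa$ on the right. Define
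$$\tilde f_\theta^j=f_0^j+\int_0^\theta c_j(s)v_s\,ds,\qquad c_j(\theta)=\lambda\tilde f_\theta^j(\theta).$$
This is a linear Volterra equation for $c_j$. For small $\kappa$ it is a contraction on $C[-w,w]$, so it has a continuous solution bounded uniformly in $h$. Let $P_\theta^j$ have density $f_\theta^j=\tilde f_\theta^j/\int\tilde f_\theta^j$.

The $\tau$-quantile of $P_\theta^j$ is $\theta$. This holds at $\theta=0$, and since $v_-+\tau r^2\mu=1/\lambda$,
$$\frac d{d\theta}\Big(\int_{-2}^\theta\tilde f_\theta^j-\tau\int\tilde f_\theta^j\Big)=\tilde f_\theta^j(\theta)-c_j(\theta)(v_-+\tau r^2\mu)=0.$$

The normalizing constant is $1+O(w)$, and $w\le h$. The definitions therefore give
$$|f_\theta^j-f_0^0|\le Cw\Lambda,\qquad\Lambda(x)=1+h^{-1}(1+|x-\theta|/h)^{-3}.\tag{13}$$
Since $w\Lambda\le2h^\beta$, this difference is at most $\kappa/2$ for small $h_0$. Also $w\|\omega\|_{C^\beta[-2,2]}\le C$ and $\|h^\beta\chi(\cdot/h)\|_{C^\beta}\le C$. Hence all these laws belong to $\mathcal F$ once $L\ge L_0(\tau,r,\beta)$.

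Put $b_j=f_\theta^j(\theta)$. Then $b_j=\kappa(1+jh^\beta)+O(w+w^2/h^2)$, and so
$$b_j\asymp1,\qquad b_1-b_0\asymp h^\beta.\tag{14}$$
Differentiating the normalized density gives $\partial_\theta f_\theta^j=\lambda b_j(v_\theta-r^2\mu f_\theta^j)$.

Now take any $\epsilon$-randomizer and a jointly measurable density with respect to $R(\cdot\mid0)$. By Fubini's theorem, for almost every message its essential supremum over $x\in[-2,2]$ is at most $e^\epsilon$ times its essential infimum. Factoring out the midpoint of these two values, we may write, up to null sets,
$$R(dz\mid x)=(1+r\phi_z(x))\,\nu(dz),\qquad|\phi_z|\le1.$$
Under any law $P$ with a density on $[-2,2]$, the message has $\nu$-density $1+rP\phi_z\in[1-r,1+r]$.

Dropping the index $z$, define
$$v(\phi)=\int v_\theta\phi,\qquad\Delta=1-|v(\phi)|,\qquad\zeta^j=\frac{r\mu+v(\phi)}{1+rP_\theta^j\phi},\qquad\xi^j=\frac{\zeta^j-r\mu}{\sqrt{1-r^2\mu^2}}.$$
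By the formula for $\partial_\theta f_\theta^j$, the score of the message in family $j$ is $b_j\xi^j/\sigma$. In particular, $\xi^j$ is centered under $P_\theta^j$. It is also bounded.

**Lemma A.3.** *For every $\epsilon$-randomizer:*

1. *$|P_\theta^0\phi-P_\theta^1\phi|+|\xi^0-\xi^1|\le Cw\sqrt\Delta$;*
2. *$(\xi^j)^2\ge c-C\Delta$;*
3. *$\mathbb E(\xi^j)^2\le1-c\,\mathbb E\Delta$ under $P_\theta^j$.*

*Proof.* Choose $y=\pm1$ with $yv(\phi)=|v(\phi)|$, and let $e(x)=|\phi(x)-y\operatorname{sgn}(x-\theta)|$. Then $0\le e\le2$ and $\Delta=\int|v_\theta|e\le1$. Concentrating the mass of $e$ around $\theta$ shows that, for any measurable set $E$,
$$\Big(\int_Ee\Big)^2\le8\int_E|x-\theta|\,e.\tag{15}$$
In particular, $\int_{-1}^1e\le\sqrt{8\Delta/\kappa}$.

On $|x-\theta|\le h$ we have $|v_\theta|\ge\kappa|x-\theta|/(4h^2)$, so (15) gives $h^{-1}\int_{|x-\theta|\le h}e\le C\sqrt\Delta$. Elsewhere in $[-1,1]$ we have $\Lambda-1\le C|v_\theta|$, and on the outer intervals $\Lambda\le C|v_\theta|$. Thus $\int\Lambda e\le C\sqrt\Delta$.

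Both laws give $\operatorname{sgn}(x-\theta)$ the mean $\mu$. Therefore $|P_\theta^0\phi-P_\theta^1\phi|\le\int|f_\theta^0-f_\theta^1|e$, and (13) proves part 1. Similarly $P_\theta^j\phi=y\mu+O(\sqrt\Delta)$, so $\zeta^j=y+O(\sqrt\Delta)$. Since $|y-r\mu|\ge1-r$, part 2 follows.

For part 3 we drop $j$, and the constants $c_1,C_1,C_2$ depend only on $r,\tau$. Let $P^*$ have density $f^*=\tau|v_\theta|/v_-$ to the left of $\theta$ and $f^*=(1-\tau)|v_\theta|/v_+$ to the right. Its quantile is also $\theta$, so $\eta=P_\theta\phi-P^*\phi$ satisfies $|\eta|\le\int|f_\theta-f^*|e$.

On the outer intervals, $|f_\theta-f^*|=O(\kappa)$. On $[-1,1]$,
$$\int_{-1}^1f_\theta e\le2\kappa\sqrt{8\Delta/\kappa},\qquad\int_{-1}^1|v_\theta|e\le\min(\Delta,10\kappa)\le\sqrt{10\kappa\Delta}.$$
Hence $\eta^2\le C_1\kappa\Delta$.

Put $\Psi=1+rP^*\phi$ and $\zeta^*=(r\mu+v(\phi))/\Psi$. Let $\phi_+$ and $\phi_-$ be the $|v_\theta|$-weighted averages of $\phi$ to the right and left of $\theta$. For $s=\pm1$, direct expansion gives
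$$\Psi(1-s\zeta^*)=\frac{1-sr\mu}2\Big[(1-sr)(1-s\phi_+)+(1+sr)(1+s\phi_-)\Big].$$
Since $(1-s\phi_+)+(1+s\phi_-)\ge1-sv(\phi)\ge\Delta$, we obtain $(\zeta^*)^2\le1-c_1\Delta$.

For small $\kappa$ we have $\Psi-r\eta\ge(1-r)/2$, and so
$$\zeta^2(\Psi+r\eta)=(\zeta^*)^2\Big(\Psi-r\eta+\frac{r^2\eta^2}{\Psi+r\eta}\Big)\le\Psi-r\eta-\Big(\frac{c_1(1-r)}2-C_2\kappa\Big)\Delta.$$
Both $\Psi$ and $\Psi+r\eta=1+rP_\theta\phi$ integrate to one under $\nu$, hence so does $\Psi-r\eta$. Choose $\kappa$ so that the last bracket is positive, and integrate. This gives $\mathbb E\zeta^2\le1-c\,\mathbb E\Delta$. Part 3 follows because $\mathbb E\zeta=r\mu$. ∎

### A.4 Proof of Theorem 3.2

Let $\mathbb P_j$ be the joint law of $\theta\sim\varpi$ and the transcript up to time $n$ in family $j$. Write $\xi_i^j,\Delta_i$ for the quantities above at user $i$, and $T_t^j,S_t^j$ for those of Appendix A.1. Then $S_t^j=\sum_{i\le t}\xi_i^j$, and Lemma A.3 gives
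$$t-\mathbb E_j(S_t^j)^2\ge c\,\mathbb E_j\sum_{i\le t}\Delta_i\ge0.\tag{16}$$
Taking $h=h_0$ in (4) proves part 1. For part 2 we first treat one level of deficiency.

**Lemma A.4.** *Suppose that $\mathcal D_t\le d_t$ for all $t$, and that $d_n\le D<\infty$. Then*
$$\sum_{i\le n}\frac1{\min_{1\le t\le n}\{|t-i|+(d_t+D)D^\gamma\}}\le CD^\gamma.$$

*Proof.* Put $K=D^\gamma$ and $h=h_0D^{-1/(2\beta+2)}$. Then $w^{-2}\asymp D$ and $h^{-2\beta}\asymp h^2D\asymp K$.

**Step 1: a common law.** By (4) and (16), for $t\le n$ with $d_t<\infty$,
$$\mathbb E_j(T_t^j-S_t^j)^2\le C(d_t+D),\qquad\mathbb E_0\sum_{i\le n}\Delta_i\le CD.\tag{17}$$
Bound each conditional Kullback–Leibler divergence by the $\chi^2$ divergence. The chain rule and Lemma A.3 give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le Cw^2\,\mathbb E_0\sum_{i\le n}\Delta_i\le C.$$
For any two laws, $\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ (Tsybakov, 2009, Lemma 2.6). Normalizing this minimum gives a probability measure $\tilde{\mathbb P}$ with $d\tilde{\mathbb P}/d\mathbb P_j\le C$ for both $j$. The bounds (17) then hold for both $j$ under $\tilde{\mathbb P}$.

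**Step 2: a walk that must stay small.** Define
$$X_t=\frac{b_1S_t^0-b_0S_t^1}{b_1-b_0}.$$
The estimator is the same in both families, so $b_1T_t^0=b_0T_t^1$. By (14) and (17),
$$\tilde{\mathbb E}X_t^2\le C(d_t+D)K.\tag{18}$$
By Lemma A.3,
$$X_i-X_{i-1}=\xi_i^0+\frac{b_0(\xi_i^0-\xi_i^1)}{b_1-b_0}=\xi_i^0+O(h\sqrt{\Delta_i}).$$
These increments are bounded, and their squares are at least $c-C\Delta_i$.

Let $\delta_i=\tilde{\mathbb E}[X_i-X_{i-1}\mid\theta,U,Z_1,\dots,Z_{i-1}]$ and $e_i=\tilde{\mathbb E}\delta_i^2\le C$. The variable $\xi_i^0$ is bounded and conditionally centered under $\mathbb P_0$. Pinsker's inequality for each conditional law, followed by the chain rule, gives
$$\sum_{i\le n}e_i\le C\,\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P_0)+Ch^2\,\tilde{\mathbb E}\sum_{i\le n}\Delta_i\le CK.\tag{19}$$

**Step 3: the cost of staying small.** Put $z_i=\tilde{\mathbb E}X_i^2+C_*DK$, with $C_*\ge1$ a large constant. Then
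$$z_i-z_{i-1}=2\tilde{\mathbb E}[X_{i-1}\delta_i]+\tilde{\mathbb E}(X_i-X_{i-1})^2.$$
So the relative increment $y_i=z_i/z_{i-1}-1$ satisfies
$$|y_i|\le2\sqrt{\frac{e_i}{z_{i-1}}}+\frac C{z_{i-1}},\qquad y_i\ge\frac{c-C\tilde{\mathbb E}\Delta_i}{z_{i-1}}-2\sqrt{\frac{e_i}{z_{i-1}}}.$$
For large $C_*$, we have $|y_i|\le1/2$ and $y_i^2\le e_i+c/(4z_{i-1})$. Use $\log(1+y)\ge y-y^2$ and $2\sqrt{e/z}\le c/(4z)+4e/c$ to get
$$\log\frac{z_i}{z_{i-1}}\ge\frac c{2z_{i-1}}-Ce_i-\frac{C\tilde{\mathbb E}\Delta_i}D.$$
Sum over $i\le n$. By (18), $z_n\le Cz_0$, so (17) and (19) give $\sum_{i\le n}1/z_{i-1}\le CK$. Since $z_i\asymp z_{i-1}$, the weights $\rho_i=e_i+1/z_i$ satisfy
$$\sum_{i\le n}\rho_i\le CK,\qquad|\log(z_i/z_{i-1})|\le C\rho_i.\tag{20}$$

**Step 4: summing over intervals.** Let $I\subseteq[1,n]$ be an integer interval containing $t$, and put $\rho(I)=\sum_{i\in I}\rho_i$. By (20), $z_i\le z_te^{C\rho(I)}$ on $I$. Hence $\rho(I)\ge|I|e^{-C\rho(I)}/z_t$, and
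$$\sum_{i\in I}\frac1{|t-i|+z_t}\le4\log\Big(1+\frac{|I|}{z_t}\Big)\le4\log\big(1+\rho(I)e^{C\rho(I)}\big)\le C\rho(I).\tag{21}$$

Assign each $i\le n$ to the smallest $t\in[1,n]$ minimizing $|t-i|+z_t$. If $i$ is assigned to $t$, the triangle inequality shows that $t$ and all integers between them are also assigned to $t$. The nonempty classes are therefore intervals, each containing its own $t$. Summing (21) over them gives
$$\sum_{i\le n}\frac1{\min_t\{|t-i|+z_t\}}\le CK.$$
By (18), $z_t\le C(d_t+D)K$, which proves the lemma. ∎

Using only $t=n$ in Lemma A.4 shows that $d_n\le D$ implies $\log n\le CD^\gamma$. Each nonempty interval $I_j$ of (6) is thus finite, say $I_j=[s,s']$, and $\log s'\le C2^{j\gamma}$. Since $m_{s'+1}>m_{s'}$, we have $d_{s'}=m_{s'}<2^{j+1}$.

Apply Lemma A.4 at time $s'$ with $D=2^{j+1}$. For $t\in I_j$ we have $(d_t+D)D^\gamma\le6d_tm_t^\gamma$. For $t\notin I_j$ and $i\in I_j$ we have $|t-i|\ge\min(i-s+1,s'-i+1)$. Therefore
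$$\sum_{i\in I_j}\frac1{k_i}\le C2^{j\gamma}+2(1+\log s')\le C2^{j\gamma}.$$
If $d_n<\infty$, the intervals with $2^j\le d_n$ cover $[1,n]$. Summing the geometric series gives $\sum_{i\le n}1/k_i\le Cd_n^\gamma$. ∎

### A.5 Proof of Corollaries 4.1, 4.2 and 4.3

**Corollary 4.1.** Let $\delta(i)$ be the distance from $i$ to the nearest power of two.

For part 1, take $d_n=n^{\alpha'}$ at powers of two and $d_n=n^\alpha$ elsewhere. Then $m_n\asymp n^{\alpha'}$ and
$$c\,i^{-\alpha-\gamma\alpha'}\le\frac1{k_i}\le C\,i^{-\alpha-\gamma\alpha'}+\frac2i+\frac1{1+\delta(i)}.$$
The last two terms sum to $O(\log^2(2n))$ over $i\le n$. So $\Gamma(d)<\infty$ exactly when $1-\alpha-\gamma\alpha'\le\gamma\alpha'$.

For part 2, take $d_{2^j}=(j+1)^\alpha$ and $d_n=\infty$ elsewhere. Then $k_i-\delta(i)$ lies between $1$ and a polylogarithmic function of $i$. Hence $\sum_{i\le2^j}1/k_i$ is of order $j^2$, and $\Gamma(d)<\infty$ exactly when $\alpha\gamma\ge2$. Both parts now follow from Corollary 3.3.

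**Corollary 4.2.** Take $d_t=D\ge1$ at the $J$ reporting times and $d_t=\infty$ elsewhere. Then
$$\Gamma(d)\asymp D^{-\gamma}J\log\Big(1+\frac n{JD^{1+\gamma}}\Big).$$
Put $x=n^{\gamma/(1+2\gamma)}/J$ and $y=D^\gamma/J$. The right side equals $H(y)/y$, where
$$H(y)=\log\big(1+x(x/y)^{1+1/\gamma}\big)$$
is decreasing. At $y_0=\log(1+x)$ we have $H(y_0)\asymp y_0$, as one checks separately for $x\le1$ and $x>1$.

Thus $\Gamma(d)\le C$ forces $y\ge cy_0$, and $y\ge y_0$ implies $\Gamma(d)\le C$. Also $Jy_0\ge\log2$, so the restriction $D\ge1$ affects only constants. Apply Theorems 3.1 and 3.2, noting that $\gamma/(1+2\gamma)=\beta/(3\beta+1)$.

**Corollary 4.3.** The first claim follows from (3) and Markov's inequality. For the second, take $d_n=(\log n)^{1/\gamma}$, $d_t=n/\log^2n$ for $t<n$, and $d_t=\infty$ for $t>n$. For large $n$ and $i\le n$,
$$\frac1{k_i}\le\frac{\log n}n+\frac1{n-i+1}.$$
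Hence $\Gamma(d)\le3$, and Theorem 3.1 applies. ∎
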